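\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\abs}{abs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Depth Dependence of Deformation Stability\\ in Non-expansive DCFNets with Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known deformation stability bound for networks with Decomposed Convolutional Filters (DCFNet) is linear in the depth $L$. We study how far this can be improved in the continuous model. We assume that the convolutional layers have operator norm at most one and bounded Fourier-Bessel (FB) coefficient norms, and that the filter radius doubles at least once in every $n$ layers. For every non-expansive activation, the factor $L$ can be replaced by $O(\sqrt L)$. For ReLU, and for any activation with slopes in $[-\kappa,1]$, $\kappa<1$, it can be replaced by a constant. Both bounds hold for all widths and all square-integrable inputs. The restriction on the slopes is needed: for each $n\ge2$ we construct networks with three FB bases, absolute value activation and exponentially many channels, whose stability constant is at least of order $(L/\log L)^{1/2-1/(2n)}$. Thus $1/2$ is the best exponent valid for all non-expansive activations and all fixed $n$.
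\end{abstract}

\section{Introduction}\label{sec:1}

A Convolutional Neural Network (CNN) is expected to give similar representations to an image and to a slightly deformed copy of it. For learned filters, Qiu, Cheng, Calderbank and Sapiro \cite{dcf} proved a guarantee of this kind. Their DCFNet expands the filters in Fourier-Bessel (FB) bases. When the activation is non-expansive and the coefficients are suitably bounded, an $L$-layer network commutes with a deformation $\tau$ up to an error $8L|\nabla\tau|_\infty\|x\|$. The factor $L$ arises by adding one error per layer, and it makes the guarantee uninformative for deep networks. The proof leaves open whether these errors can really accumulate.

This paper studies the question under the two properties of the layers which that proof uses: they are non-expansive, and their FB coefficient norms are bounded. The exact normalization of \cite{dcf} is a special case, in which the features decay exponentially with depth (Proposition \ref{prop:decay}). As in \cite{dcf}, pooling is modeled by the growth of the filter supports. We allow at most $n$ layers between two poolings.

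The answer depends on the activation. For all non-expansive activations we improve $L$ to $O(\sqrt L)$ (Theorem \ref{thm:sqrt}). If the slopes of the activation stay away from $-1$, as for ReLU, the bound does not depend on the depth at all (Theorem \ref{thm:relu}). The constants depend on $n$, on the coefficient bound and, in the second case, on the slopes. They do not depend on the widths or on the input.

Our main construction shows that the absolute value behaves differently. For each $n\ge2$, a deformation of size $(\log L/L)^{1/2-1/(2n)}$ can change the output of such a network by a third of the norm of the input (Theorem \ref{thm:lower}). The network measures a frequency at one scale after another and adds the measurements into a single angle. After each measurement it folds the used oscillation into a constant, losing almost no energy. It needs only three FB bases, but it has exponentially many channels, including at the input. For a fixed $n$ a gap of $1/(2n)$ remains between the exponents. If pooling is omitted, linear growth occurs even for ReLU (Proposition \ref{prop:nopool}).

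Section \ref{sec:1-1} reviews earlier work and the origin of the tools. All proofs are in Appendix \ref{app}.

\subsection{Related works}\label{sec:1-1}

{\bf Representation stability and depth}.
Deformation stability was formulated for the scattering transform in \cite{mallat}, with a bound that sums over the layers. A factor linear in the depth appears for convolutional kernel networks and for CNNs controlled by spectral norms \cite{bm}, for DCFNet \cite{dcf}, and for its equivariant versions \cite{rot,scale,gao}. Bounds independent of the depth are known for restricted inputs: band-limited signals in \cite{wb}, and Sobolev signals for wave-packet scattering in \cite{gt}. The recent work \cite{chung} uses the $T(1)$ theorem toward uniformity in the number of scales of one fixed layer, and its bound is again linear in the number of layers. We know of no earlier sublinear bound for learned non-expansive layers and arbitrary $L^2$ inputs. The instabilities found in \cite{nt,gt} come from rough deformations or from thin frequency channels. In our example each single layer is stable with an absolute constant, and the instability comes from depth.

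{\bf Activations and folding}.
Under operator norm constraints, monotone activations are less expressive than the absolute value \cite{anil}. The inequality \eqref{eq:avg} below, which separates the two cases, is the averagedness property used for Lipschitz estimates in \cite{cp}. Repeated folding is a standard device in the study of depth \cite{montufar,telgarsky}. The sequence of rotations and reflections in our construction is the one used by Ben-Tal and Nemirovski \cite{bn} to approximate the Euclidean norm.

{\bf Analytic tools}.
Accounting for the energy lost at each layer goes back to \cite{mallat}. Lemma \ref{lem:fold} is an elementary relative of the boundedness of $f\mapsto|f|$ on Sobolev spaces \cite{bourdaud}. Lemma \ref{lem:para} adapts the classical paraproduct estimate \cite{dj}, and we derive it from the martingale inequality of Davis \cite{davis}.

\section{Non-expansive Decomposed Filters}\label{sec:2}

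\subsection{Notations of CNN}

A signal at layer $l$ is a function $\R^2\to\R^{M_l}$. The channel space has the inner product $(f,g)=\frac1{M_l}\sum_\lambda f_\lambda g_\lambda$ and the norm $|f|$. We write $\langle f,g\rangle=\int(f,g)\,du$ and $\|f\|^2=\langle f,f\rangle$. The entrywise absolute value is $\abs f$. Layer $l$ maps $f$ to $\sigma(T_lf+b^{(l)})$, where
\[
T_lf(u)=\int W_l(v)f(u+v)\,dv
\]
and $W_l$ is the matrix of the filters $W^{(l)}_{\lambda',\lambda}$.

The response to the zero input is constant in space, and we subtract it at every layer. The centered features then satisfy
\[
x_0=x,\qquad z_l=T_lx_{l-1},\qquad x_l=\sigma_l(z_l),\qquad \Phi[x]:=x_L ,
\]
where in each channel $\sigma_l(t)=\sigma(t+t_0)-\sigma(t_0)$ for some constant $t_0$. For $D_\tau x(u)=x(u-\tau(u))$, the two errors bounded in \cite{dcf} are
\[
E_\tau(x)=\|D_\tau\Phi[x]-\Phi[D_\tau x]\|,\qquad I_\tau(x)=\|\Phi[x]-\Phi[D_\tau x]\| .
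\]
Centering changes neither of them. We keep the following assumptions from \cite{dcf}.
\begin{itemize}
\item[] {\bf (A0)} $\tau$ is $C^2$ and $|\nabla\tau|_\infty:=\sup_u\|\nabla\tau(u)\|<\frac15$.
\item[] {\bf (A1)} $\sigma:\R\to\R$ is $1$-Lipschitz.
\end{itemize}

\subsection{Normalization of the filters and pooling}

The real FB bases $\psi_k$ are the Dirichlet eigenfunctions of the unit disk, with increasing eigenvalues $\mu_k$ and $\int\psi_k^2=\pi$. With the radius $r_l=2^{j_l}$, the filters are
\[
W^{(l)}_{\lambda',\lambda}(v)=r_l^{-2}\sum_k(a^{(l)}_{\lambda',\lambda})_k\,\psi_k(v/r_l).
\]
Following \cite{dcf}, let $\|a\|_{FB}^2=\sum_k\mu_ka_k^2$ and
\[
A_l=\pi\max\Big\{\sup_\lambda\sum_{\lambda'}\|a^{(l)}_{\lambda',\lambda}\|_{FB},\ \sup_{\lambda'}\frac{M_{l-1}}{M_l}\sum_\lambda\|a^{(l)}_{\lambda',\lambda}\|_{FB}\Big\}.
\]
The condition (A2') of \cite{dcf} is $A_l\le1$. It serves to make the layers both regular and non-expansive, but it does more.

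\begin{proposition}\label{prop:decay}
$\|T_l\|\le A_l/2$. Hence (A1) and (A2') imply $\|\Phi[x]\|\le2^{-L}\|x\|$.
\end{proposition}

A deep network satisfying (A2') is therefore stable because it forgets its input. To include networks that keep their input, we state the two requirements separately, with a fixed $A\ge1$.
\begin{itemize}
\item[] {\bf (A2*)} For all $l$, $\|T_l\|\le1$ and $A_l\le A$.
\end{itemize}
The case $A=1$ is (A2'). The argument of \cite{dcf} applies unchanged under (A2*) and gives $E_\tau(x)\le8AL|\nabla\tau|_\infty\|x\|$. This is the bound to be improved. Our last assumption describes $2\times2$ pooling at regular intervals.
\begin{itemize}
\item[] {\bf (A3)} The $j_l$ are integers, $j_{l+1}-j_l\in\{0,1\}$, and no value is taken more than $n$ times.
\end{itemize}

\section{Analysis of the Depth Dependence}\label{sec:3}

We first reduce to infinitesimal deformations. We then treat general activations, and finally those with slopes away from $-1$. In the auxiliary statements about the network, $\sigma$ is smooth and $x\in C_c^2$. The two theorems need neither condition.

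\subsection{Stability for general activations}

Let $V$ be a $C^1$ vector field with bounded gradient, and set
\[
\cC_lf=T_l(V\cdot\nabla f)-V\cdot\nabla T_lf .
\]
For an $L^2$ signal $p$ at the last layer, define the back-propagated signals
\[
p_L=p,\qquad q_l=\sigma_l'(z_l)\,p_l,\qquad p_{l-1}=T_l^*q_l ,
\]
where the product is entrywise.

\begin{lemma}\label{lem:reduce}
Assume (A0), (A1), (A2*). Suppose that, whenever $\sigma$ is replaced by one of its mollifications,
\begin{equation}\label{eq:inf}
\Big|\sum_{l=1}^L\langle q_l,\cC_lx_{l-1}\rangle\Big|\le\Gamma\,|\nabla V|_\infty\|x\|\|p\|
\end{equation}
for all $x\in C_c^2$, $p$ and $V$. Then for all $x\in L^2$,
\[
E_\tau(x)\le4\Gamma|\nabla\tau|_\infty\|x\|,\qquad I_\tau(x)\le E_\tau(x)+2A2^{-j_L}|\tau|_\infty\|x\| .
\]
\end{lemma}

The $l$-th term in \eqref{eq:inf} is controlled by $r_l\|\nabla x_{l-1}\|$. These quantities cannot all be large. Since $r_l$ keeps growing, the network must keep removing gradient, and this costs energy. The next lemma shows that even a fold removes little gradient from a smooth function. Let $\Delta_hz=z(\cdot+h)-z$.

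\begin{lemma}\label{lem:fold}
For real $z\in C_c^2(\R)$ and $h>0$,
$\ \|\Delta_hz\|_2^2\le\|\Delta_h|z|\|_2^2+4h^3\|z'\|_2\|z''\|_2$.
\end{lemma}

\begin{proposition}\label{prop:grad}
Under (A1), (A2*), (A3), $\ \sum_{l=1}^Lr_l^2\|\nabla x_l\|^2\le C_{A,n}\|x\|^2$.
\end{proposition}

The Cauchy-Schwarz inequality now gives the first improvement.

\begin{theorem}\label{thm:sqrt}
In a DCFNet with FB bases, under (A0), (A1), (A2*), (A3), for all $x\in L^2$,
\[
E_\tau(x)\le C_{A,n}\sqrt L\,|\nabla\tau|_\infty\|x\|,\qquad
I_\tau(x)\le\big(C_{A,n}\sqrt L\,|\nabla\tau|_\infty+2A2^{-j_L}|\tau|_\infty\big)\|x\| .
\]
\end{theorem}

\subsection{Stability independent of the depth}

We now strengthen (A1).
\begin{itemize}
\item[] {\bf (A1')} All difference quotients of $\sigma$ lie in $[-\kappa,1]$, where $0\le\kappa<1$.
\end{itemize}
ReLU, $\tanh$ and all other non-decreasing non-expansive activations satisfy (A1') with $\kappa=0$. The assumption is used through the inequality
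\begin{equation}\label{eq:avg}
(1-\theta)^2\le\frac{1+\kappa}{1-\kappa}\,(1-\theta^2),\qquad-\kappa\le\theta\le1 .
\end{equation}
It says that the activation cannot move a signal without reducing its energy. This gives control of frequencies far below $1/r_l$, in both passes through the network. With the unitary Fourier transform, define
\[
[f]_l^2=\int\min(1,r_l|\xi|)^{1/4}|\hat f|^2d\xi,\qquad
\{f\}_l^2=\int\big((r_l|\xi|)^{1/2}+(r_l|\xi|)^{-1/2}\big)|\hat f|^2d\xi .
\]

\begin{proposition}\label{prop:lp}
Under (A1'), (A2*), (A3), with $C=C_{A,n,\kappa}$,
\[
\sum_{l=1}^L[x_{l-1}]_l^2\le C\|x\|^2,\qquad\sum_{l=1}^L[q_l]_l^2\le C\|p\|^2 .
\]
\end{proposition}

The next lemma expresses the cancellation between different scales.

\begin{lemma}\label{lem:para}
Assume (A3). For each $l$ let $f_l,G_l$ be $L^2$ functions with values in a common Euclidean space, which may depend on $l$. Put $f^*=\max_l|f_l|$. Then
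\[
\Big\|\max_m\Big|\sum_{l\ge m}(f_l,G_l)\Big|\Big\|_{L^1}\le C_n\Big(\|f^*\|+\Big(\sum_l[f_l]_l^2\Big)^{1/2}\Big)\Big(\sum_l\{G_l\}_l^2\Big)^{1/2}.
\]
\end{lemma}

To apply it, we need a maximal inequality for back-propagation. This is not immediate, because (A2*) does not make the layers contractions in $L^\infty$. It follows from a local energy balance and Lemma \ref{lem:para} itself.

\begin{proposition}\label{prop:max}
Under (A1'), (A2*), (A3), $\ \big\|\max_{0\le l\le L}|p_l|\big\|\le C_{A,n,\kappa}\|p\|$.
\end{proposition}

\begin{theorem}\label{thm:relu}
In a DCFNet with FB bases, under (A0), (A1'), (A2*), (A3), for all $x\in L^2$,
\[
E_\tau(x)\le C_{A,n,\kappa}|\nabla\tau|_\infty\|x\|,\qquad
I_\tau(x)\le\big(C_{A,n,\kappa}|\nabla\tau|_\infty+2A2^{-j_L}|\tau|_\infty\big)\|x\| .
\]
The constant is independent of the depth and of the widths.
\end{theorem}

\section{Constructions}\label{sec:4}

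In this section we show that the errors of the layers can accumulate. All layers have the same width, so we use the ordinary Euclidean norm on the channels.

\subsection{Filters and inputs}

Let $\psi_1$ be the first FB basis, and let $\psi_2$ be the one among the next two with angular factor $\cos\theta$. Put
\[
\phi=\psi_1\Big/\int\psi_1,\qquad\chi=\psi_2\Big/\int v_1\psi_2 .
\]
The second integral is nonzero since $v_1\psi_2$ has one sign. The radial probability density $\phi$ is positive in the disk and vanishes to exactly first order on its boundary. So we can fix $\beta>0$ with $\beta|\chi|\le\phi$. In a layer of radius $r$ we write
\[
Pf(u)=\int\phi(v)f(u+rv)\,dv,\qquad Qf(u)=\int\chi(v)f(u+rv)\,dv .
\]

The channel space is $\R^2\otimes(\R^3)^{\otimes N}$. The first factor holds a \emph{memory} $m(\alpha)$, and each other factor holds an \emph{oscillator} $\gamma(\theta)$:
\[
m(\alpha)=(\cos\alpha,\sin\alpha),\qquad\gamma(\theta)=\tfrac1{\sqrt3}(\sqrt2,\cos\theta,\sin\theta).
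\]
Let $J_2=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $J=0\oplus J_2$, so that $m'=J_2m$ and $\gamma'=J\gamma$. Let $U$ be the orthogonal matrix with rows $\frac1{\sqrt3}(1,\sqrt2\cos\frac{2\pi a}3,\sqrt2\sin\frac{2\pi a}3)$, $a=0,1,2$. The entries of $U\gamma(\theta)$ are $\frac{\sqrt2}3(1+\cos(\theta-\frac{2\pi a}3))\ge0$. An oscillator stored in this form is not affected by the absolute value.

Fix $n\ge2$, let $j_l=\lceil l/n\rceil$, and for a large integer $k$ put
\[
\delta=2^{-nk},\qquad c=2^{-(n+1)k}.
\]
The network consists of $N$ blocks of $4n^2k$ layers, so each block spans $4nk$ scales. Let $\omega_i$ be $c$ divided by the first radius of block $i$. Then $\omega_{i+1}=2^{-4nk}\omega_i$. With $e_1=(1,0,0)$, define the nonnegative unit vectors
\[
Y_i(t)=e_1^{\otimes i}\otimes U\gamma(\omega_{i+1}t)\otimes\cdots\otimes U\gamma(\omega_Nt),\qquad0\le i\le N.
\]
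The input will be $m(\pi/4)\otimes Y_0(u_1)$, restricted to a square.

\subsection{Networks with absolute value activation}

The activation is $\sigma(t)=|t|$ and the biases are zero. Block $i$ mixes channels only in the memory and the $i$-th oscillator. Its layers are listed in Table \ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
\hline
Layer $t$ of the block & Linear map on $\R^2\otimes\R^3$ & Role\\
\hline
$t=1$ & $\big(P-\beta(J_2\otimes J)Q\big)(I\otimes U^T)$ & measure the frequency\\
$2\le t\le nk$ & $(I\otimes e^{-\pi2^{-t}J})P$ & fold\\
$t=nk+1$ & $(I\otimes e_1\gamma(0)^T)P$ & project\\
$nk+1<t<t_*$ & $P$ & average\\
$t=t_*:=(3n+1)nk$ & $(e^{-\beta cJ_2/3}\otimes I)P$ & subtract the nominal value\\
$t_*<t\le4n^2k$ & $P$ & wait\\
\hline
\end{tabular}
\caption{Block $i$. Each matrix is tensored with the identity on the other oscillators, and $P,Q$ are taken at the radius of the layer.}\label{tab}
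\end{table}

These layers satisfy (A2*). The matrix $J_2\otimes J$ is symmetric with eigenvalues $0,\pm1$. In its eigenbasis, $P-\beta(J_2\otimes J)Q$ averages against the probability densities $\phi$ and $\phi\mp\beta\chi$. Hence every layer has norm at most one, both on $L^2(\R^2)$ and on periodic functions with the mean-square norm. The coefficient matrices have bounded entries, at most six of which are nonzero in each row and column. So $A_l\le A_0$ for an absolute constant $A_0$.

\begin{lemma}\label{lem:block}
Let $k$ be large in terms of $n$, and let $\nu\in[\frac45,1]$, $\alpha\in[\frac\pi8,\frac\pi4]$, $1\le i\le N$. On the input $m(\alpha)\otimes Y_{i-1}(\nu u_1)$, the output of block $i$ is everywhere within $C_n\delta^2$ of
\[
m\big(\alpha-\beta c(1-\nu)/3\big)\otimes Y_i(\nu u_1).
\]
\end{lemma}

A dilation by $\nu=1-\eps$ thus turns the memory by an angle of order $c\eps$ in every block, always in the same direction. We can afford about $\delta^{-2}$ blocks, for a total angle of order $c\delta^{-2}\eps=2^{(n-1)k}\eps$.

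\begin{theorem}\label{thm:lower}
Let $n\ge2$ and let $L$ be sufficiently large. There is an $L$-layer DCFNet with three FB bases, $\sigma(t)=|t|$, $j_l=\lceil l/n\rceil$ and widths $M_0=\dots=M_L\le3^L$, satisfying (A2*) with the absolute constant $A_0$, which has the following property. For some input $x\ne0$, supported on a square of side at most $C_n2^{j_L}$, and some $\tau$ satisfying (A0),
\[
|\nabla\tau|_\infty+2^{-j_L}|\tau|_\infty\le C_n\Big(\frac{\log L}L\Big)^{\frac12-\frac1{2n}}
\qquad\text{and}\qquad E_\tau(x),\ I_\tau(x)\ge\tfrac13\|x\| .
\]
\end{theorem}

Consequently Theorem \ref{thm:sqrt} becomes false if $\sqrt L$ is replaced by $L^s$ with a fixed $s<1/2$, whatever the constants $C_{A,n}$. Also, let $n\ge2$ and $A\ge A_0$, and consider $\sigma(t)=\max(t,-\kappa t)$ with $0\le\kappa\le1$. The networks satisfying (A2*) and (A3) are stable uniformly in depth if and only if $\kappa<1$.

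\subsection{Networks without pooling}

A much simpler example shows that (A3) cannot be dropped from either upper bound. Its FB expansion is not truncated.

\begin{proposition}\label{prop:nopool}
There is an absolute constant $C$ such that, for all large $L$, some one-channel ReLU network with $j_1=\dots=j_L$ satisfies (A2*) with $A=C$ and has $E_\tau(x)\ge\|x\|$ for some $x\ne0$ and some $\tau$ with $|\nabla\tau|_\infty\le C/L$.
\end{proposition}

\section{Conclusion and Discussion}\label{sec:5}

For non-expansive DCFNets with bounded FB coefficient norms, the linear factor in the stability bound is attained when there is no pooling. With pooling at bounded intervals it drops to at most $\sqrt L$, and for ReLU it disappears. The absolute value is as non-expansive as ReLU, but it can erase an oscillation and keep its energy. The same energy can then be used at many scales, and this forces the exponent $1/2$ in the limit of large $n$.

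Several questions remain. For a fixed $n$ we only know that the optimal exponent lies between $\frac12-\frac1{2n}$ and $\frac12$, and for $n=1$ we prove no growth. We do not know whether polynomial width suffices for Theorem \ref{thm:lower}. The dependence of the constants on $A$, $n$ and $\kappa$ has not been optimized. Finally, the model is continuous, so aliasing and max-pooling are not covered.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesection\arabic{equation}}

\section{Proofs}\label{app}

In the proofs for Section \ref{sec:3}, $C$ may depend on $A$, $n$ and, where (A1') is assumed, on $\kappa$. We write $\eps=|\nabla V|_\infty$ there.

\begin{proof}[Proof of Proposition \ref{prop:decay}]
A filter $W$ with $\|a\|_{FB}<\infty$ lies in $H_0^1$ of its disk. By \cite[Lemma 3.5]{dcf} and rescaling, $r_l\|\nabla W\|_1\le\pi\|a\|_{FB}$. Integration by parts gives
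\begin{equation}\label{eq:l1}
2\|W\|_1=-\int v\cdot\nabla|W|\,dv\le r_l\|\nabla W\|_1\le\pi\|a\|_{FB}.
\end{equation}
By Schur's test, the matrix $(\pi\|a^{(l)}_{\lambda',\lambda}\|_{FB})$ has norm at most $A_l$ between the channel spaces. Hence $\|T_l\|\le A_l/2$. The second claim follows from $|\sigma_l(t)|\le|t|$.
\end{proof}

We record some consequences of (A2*), \eqref{eq:l1} and the same test. Let $\widehat W_l(\xi)=\int W_l(v)e^{i\xi\cdot v}dv$ be the symbol of $T_l$, and let $s=r_l|\xi|$. Then
\begin{equation}\label{eq:sym}
\|\widehat W_l(\xi)\|\le\min(1,A/s),\quad\|\widehat W_l(\xi)-\widehat W_l(0)\|\le As,\quad\|\widehat{v_aW_l}(\xi)\|\le2Ar_l\min(1,1/s)
\end{equation}
for $a=1,2$. In particular $r_l\|\nabla T_lf\|\le A[f]_l\le A\|f\|$. Next,
\begin{equation}\label{eq:comm}
\cC_lf(u)=\int W_l(v)\,\big(V(u+v)-V(u)\big)\cdot\nabla f(u+v)\,dv .
\end{equation}
Estimating this directly, or after integrating by parts in $v$, gives
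\begin{equation}\label{eq:cb}
\|\cC_lf\|\le A\eps\min\big(r_l\|\nabla f\|,\,3\|f\|\big).
\end{equation}
Finally, (A3) gives $r_l/r_m\le2^{-\lfloor(m-l)/n\rfloor}$ for $l\le m$.

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Since $\Phi$ is non-expansive, we may assume $x\in C_c^2$. As the mollifications converge to $\sigma$, the centered outputs converge uniformly and stay supported in a fixed compact set. So we may also assume that $\sigma$ is one of the mollifications.

By the chain rule, $\sigma_l'(z_l)T_l(V\cdot\nabla x_{l-1})-V\cdot\nabla x_l=\sigma_l'(z_l)\cC_lx_{l-1}$. Pairing with $p_l$ and summing over $l$ gives
\[
\big\langle p,\ \Phi'[x](V\cdot\nabla x)-V\cdot\nabla\Phi[x]\big\rangle=\sum_l\langle q_l,\cC_lx_{l-1}\rangle .
\]
The map $\rho=\mathrm{id}-\tau$ is a $C^2$ diffeomorphism. Write $\rho^{-1}=\mathrm{id}+\tilde\tau$, so that $|\nabla\tilde\tau|_\infty\le\frac54|\nabla\tau|_\infty\le\frac14$. For $0\le t\le1$ put
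\[
g_t=\mathrm{id}+t\tilde\tau,\qquad x^t=x\circ g_t^{-1},\qquad V^t=\tilde\tau\circ g_t^{-1},\qquad F(t)=\Phi[x^t]\circ g_t .
\]
Then $\partial_tx^t=-V^t\cdot\nabla x^t$ and $|\nabla V^t|_\infty\le\frac53|\nabla\tau|_\infty$. Also
\[
F'(t)=\big(V^t\cdot\nabla\Phi[x^t]-\Phi'[x^t](V^t\cdot\nabla x^t)\big)\circ g_t .
\]
On $L^2$, composition with $g_t$ has norm at most $\frac43$, and composition with $g_t^{-1}$ has norm at most $\frac54$. Since $E_\tau(x)=\|(F(1)-F(0))\circ g_1^{-1}\|$ and $\frac54\cdot\frac43\cdot\frac53\cdot\frac54<4$, the first claim follows from \eqref{eq:inf}.

For the second claim, integrate $\nabla x_L$ along $u-t\tau(u)$. This gives $\|D_\tau x_L-x_L\|\le\frac54|\tau|_\infty\|\nabla x_L\|$, and $\|\nabla x_L\|\le\|\nabla z_L\|\le A\|x\|/r_L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fold}]
Let $Z$ be the zero set of $z$. The squares of $\Delta_hz(u)$ and $\Delta_h|z|(u)$ agree unless $[u,u+h]$ meets $Z$. For such $u$ we use $|\Delta_hz(u)|^2\le h\int_u^{u+h}z'^2$. Thus
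\[
\|\Delta_hz\|_2^2-\|\Delta_h|z|\|_2^2\le h^2\int_{\mathrm{dist}(t,Z)\le h}z'(t)^2dt .
\]
We have $z'=0$ almost everywhere on $Z$. Each component $K$ of the complement is bounded and contains a zero of $z'$, so $\sup_Kz'^2\le2\int_K|z'z''|$. The part of $K$ within distance $h$ of $Z$ has length at most $2h$. Sum over $K$ and apply Cauchy-Schwarz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grad}]
Fix a coordinate direction, and take primes and $\Delta_h$ in that direction. Put $y_l=\|z_l'\|$ and $\eta_l=\|z_l\|^2-\|z_{l+1}\|^2$. Then $\|x_l'\|\le y_l$, the sequence $y_l$ is non-increasing, and $\sum\eta_l\le\|x\|^2$. For $2\le l<L$ and $h>0$,
\begin{align*}
hy_l&\le\|\Delta_hz_l\|+\tfrac12h^2\|z_l''\|,\\
\|\Delta_hz_l\|&\le\|\Delta_h\abs z_l\|+2h\,(hy_l\|z_l''\|)^{1/2},\\
\|\Delta_h\abs z_l\|&\le\|\Delta_hx_l\|+2\sqrt{\eta_l},\\
\|\Delta_hx_l\|&\le\|\Delta_hz_{l+1}\|+2\sqrt{\eta_l}\le hy_{l+1}+2\sqrt{\eta_l}.
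\end{align*}
The first line is Taylor's formula. The second is Lemma \ref{lem:fold}, applied on every line and channel. For the third, $\abs x_l\le\abs z_l$ entrywise, so $\|\abs z_l-\abs x_l\|^2\le\|z_l\|^2-\|x_l\|^2\le\eta_l$. For the fourth, $|\hat x_l|^2-|\hat z_{l+1}|^2$ is nonnegative with integral at most $\eta_l$, and the symbol of $\Delta_h$ is bounded by $2$.

Take $\theta=1/(24n)$ and $h=\theta^2r_l/A$. Since $\|z_l''\|\le Ay_{l-1}/r_l$, the four lines give
\[
y_l\le y_{l+1}+3\theta y_{l-1}+4A\theta^{-2}\sqrt{\eta_l}/r_l .
\]
Let $w_l=r_ly_l$. Put $b_m=6\theta w_{m-1}+4A\theta^{-2}\sqrt{\eta_m}$ for $2\le m<L$, and $b_L=w_L$. Summation gives $w_l\le\sum_{m\ge l}(r_l/r_m)b_m$ for $l\ge2$. Now $\sum_{i\ge0}2^{-\lfloor i/n\rfloor}=2n$ and $w_1,w_L\le A\|x\|$. By Young's inequality,
\[
\|w\|_{\ell^2}\le12n\theta\|w\|_{\ell^2}+C\|x\| .
\]
Since $12n\theta=\frac12$, we get $\|w\|_{\ell^2}\le C\|x\|$. Add the two directions.
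\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
We have $\|q_l\|\le\|p\|$. By \eqref{eq:cb} and Proposition \ref{prop:grad}, the left side of \eqref{eq:inf} is at most
\[
A\eps\|p\|\Big(3\|x\|+2\sum_{l=1}^{L-1}r_l\|\nabla x_l\|\Big)\le C\sqrt L\,\eps\|x\|\|p\| .
\]
Mollification preserves (A1), so Lemma \ref{lem:reduce} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lp}]
Fix $\xi$. For the forward pass put
\[
a_l=|\hat x_{l-1}|,\qquad d_l=(|\hat x_{l-1}|-|\hat z_l|)+|\hat z_l-\hat x_l|,\qquad a_{L+1}=d_{L+1}=|\hat x_L| .
\]
For the backward pass put instead
\[
a_l=|\hat q_l|,\qquad d_l=(|\hat q_l|-|\hat p_{l-1}|)+|\hat q_l-\hat p_l|,\qquad a_{L+1}=d_{L+1}=|\hat p_L| .
\]
By \eqref{eq:sym}, in both cases the term in parentheses is nonnegative, $a_l\le a_{l+1}+d_l$, and $a_l\le2d_l$ whenever $r_l|\xi|\ge2A$.

Let $m$ be the first index with $r_m|\xi|\ge2A$, or $m=L+1$ if there is none. For $l\ge m$ we have $a_l\le2d_l$. For $l<m$ we have
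\[
a_l^2\le4(m-l+1)\sum_id_i^2,\qquad r_l|\xi|\le2A\,2^{-\lfloor(m-1-l)/n\rfloor}.
\]
Hence $\sum_{l\le L}\min(1,r_l|\xi|)^{1/4}a_l^2\le C\sum_{l\le L+1}d_l^2$.

The signal $x_l$ is obtained from $z_l$, and $q_l$ from $p_l$, by entrywise multiplication by numbers in $[-\kappa,1]$. By \eqref{eq:avg},
\[
\|z_l-x_l\|^2\le C(\|z_l\|^2-\|x_l\|^2),\qquad\|p_l-q_l\|^2\le C(\|p_l\|^2-\|q_l\|^2).
\]
Also $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$. So for $l\le L$, the integral $\int d_l^2d\xi$ is at most $C(\|x_{l-1}\|^2-\|x_l\|^2)$ in the first case and $C(\|p_l\|^2-\|p_{l-1}\|^2)$ in the second. Both sums telescope.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:para}]
Let $\E_j$ be the average over dyadic squares of side $2^j$, and let $\DD_j=\E_j-\E_{j+1}$. By Jensen's inequality,
\begin{equation}\label{eq:jack}
\|f-\E_jf\|^2\le4^{-j}\int_{[-2^j,2^j]^2}\|\Delta_hf\|^2dh\le C\int\min(1,2^j|\xi|)^2|\hat f|^2d\xi .
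\end{equation}
A step function $g=\E_jg$ satisfies $\|\Delta_hg\|^2\le C\min(1,2^{-j}|h|)\|g\|^2$. Therefore
\[
\int|\xi|^{1/2}|\hat g|^2d\xi=C\int\|\Delta_hg\|^2|h|^{-5/2}dh\le C2^{-j/2}\|g\|^2 .
\]
By duality, $\|\E_jG\|^2\le C\int(2^j|\xi|)^{-1/2}|\hat G|^2d\xi$. Together with \eqref{eq:jack} this gives, for all $i\in\mathbb Z$,
\begin{equation}\label{eq:dy}
\|\DD_{j_l+i}G_l\|\le C2^{-|i|/4}\{G_l\}_l,\qquad\|f_l-\E_{j_l+i+1}f_l\|\le C2^{|i|/8}[f_l]_l .
\end{equation}
Since $G_l=\sum_i\DD_{j_l+i}G_l$ in $L^2$, we have in $L^1$
\[
(f_l,G_l)=\sum_i(f_l-\E_{j_l+i+1}f_l,\,\DD_{j_l+i}G_l)+\sum_id_{l,i},\qquad d_{l,i}=(\E_{j_l+i+1}f_l,\,\DD_{j_l+i}G_l).
\]
By \eqref{eq:dy}, the first sum has $L^1$ norm at most $C[f_l]_l\{G_l\}_l$. We add these bounds over $l$ by Cauchy-Schwarz.

For the second sum, fix $i$ and let $l$ run through one residue class modulo $n$. The $j_l$ are then distinct. The function $d_{l,i}$ is constant on dyadic squares of side $2^{j_l+i}$ and has mean zero on those of twice that side. So, in order of decreasing $l$, these functions are martingale differences on each dyadic square of side $2^{j_L+i+1}$. Davis' inequality \cite{davis} bounds the $L^1$ norm of the maximal partial sum of martingale differences by an absolute constant times the $L^1$ norm of their square function. Thus
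\[
\Big\|\max_m\Big|\sum_{l\ge m}d_{l,i}\Big|\Big\|_{L^1}\le C\Big\|\Big(\sum_ld_{l,i}^2\Big)^{1/2}\Big\|_{L^1}\le C\big\|\sup_j\E_jf^*\big\|\Big(\sum_l\|\DD_{j_l+i}G_l\|^2\Big)^{1/2}.
\]
Doob's inequality gives $\|\sup_j\E_jf^*\|\le2\|f^*\|$. Use \eqref{eq:dy}, and sum over $i$ and over the $n$ classes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:max}]
Let $\|p\|=1$ and $p^*=\max_l|p_l|$. Let $S_l$ be the Gaussian average with symbol $e^{-r_l^2|\xi|^2}$. For $1\le l<L$ define
\[
G_l=p_{l-1}-\widehat W_l(0)^*S_lq_l,\qquad H_l=S_l|p_l|-|p_l| .
\]
Since $\|\widehat W_l(0)\|\le1$ and $|q_l|\le|p_l|$, we have $|p_{l-1}-G_l|\le|p_l|+H_l$ at every point. Squaring gives the local energy balance
\begin{equation}\label{eq:bal}
|p_{l-1}|^2-|p_l|^2\le2(p_{l-1},G_l)+2|p_l|H_l+H_l^2 .
\end{equation}

By \eqref{eq:sym}, the map $q_l\mapsto G_l$ has a symbol of norm at most $C\min(s,1/s)$. So $\{G_l\}_l\le C[q_l]_l$. Also $[p_{l-1}]_l\le[q_l]_l$.

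To treat $H_l$, note that $[f]_l^2$ is comparable to $r_l^{1/4}\int_{|h|\ge r_l}\|\Delta_hf\|^2|h|^{-9/4}dh$. Indeed, $\int_{|h|\ge1}|e^{ih\cdot\xi}-1|^2|h|^{-9/4}dh$ is continuous, is positive for $\xi\ne0$, is comparable to $|\xi|^{1/4}$ near $0$, and has a positive limit at infinity. Taking the pointwise norm does not increase differences, so
\[
[\,|p_l|\,]_l\le C[p_l]_l\le C[q_{l+1}]_{l+1}.
\]
Likewise $r_l\|\nabla|p_l|\|\le r_{l+1}\|\nabla T_{l+1}^*q_{l+1}\|\le A[q_{l+1}]_{l+1}$. The symbol of $S_l-1$ is bounded by $\min(1,s)$, so
\[
\|H_l\|\le\{H_l\}_l\le C\big([\,|p_l|\,]_l+r_l\|\nabla|p_l|\|\big)\le C[q_{l+1}]_{l+1}.
\]
By Proposition \ref{prop:lp}, all these quantities have $\ell^2$ norm in $l$ at most $C$.

Sum \eqref{eq:bal} over $m\le l<L$, take the maximum over $m$, and integrate. Apply Lemma \ref{lem:para} to the pairs $(p_{l-1},G_l)$ and $(|p_l|,H_l)$. Since $\|p_L\|,\|p_{L-1}\|\le1$, we get $\|p^*\|^2\le C(1+\|p^*\|)$. The norm $\|p^*\|$ is finite, so it is at most $C$.
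\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Mollification preserves (A1'), so it suffices to prove \eqref{eq:inf} with $\Gamma=C$. The term $l=1$ is bounded by \eqref{eq:cb}. For $l\ge2$, insert $V(u+v)-V(u)=\int_0^1\nabla V(u+tv)v\,dt$ in \eqref{eq:comm} and translate $u$. This gives
\[
\langle q_l,\cC_lx_{l-1}\rangle=\sum_{a,b=1}^2\int_0^1\!\!\iint\partial_aV_b(u)\,\big(q_l(u-tv),\ v_aW_l(v)\,\partial_bx_{l-1}(u+(1-t)v)\big)\,dv\,du\,dt .
\]
We replace $q_l(u-tv)$ by $q_l(u)$. Each channel $f$ of $q_l$ satisfies $\|\Delta_hf\|_2\le2[f]_l$ for $|h|\le r_l$. By Cauchy-Schwarz in $u$ and Schur's test, the replacement costs at most $C\eps[q_l]_l\,r_l\|\nabla x_{l-1}\|$. By Propositions \ref{prop:grad} and \ref{prop:lp}, these costs sum to at most $C\eps\|p\|\|x\|$.

What remains is
\[
\sum_{a,b}\int\partial_aV_b\sum_{l\ge2}(q_l,G_l^{ab})\,du,\qquad G_l^{ab}(u)=\int_0^1\!\!\int v_aW_l(v)\,\partial_bx_{l-1}(u+tv)\,dv\,dt .
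\]
By \eqref{eq:sym}, the map $x_{l-1}\mapsto G_l^{ab}$ has a symbol of norm at most
\[
Cs\int_0^1\min\big(1,1/(ts)\big)\,dt\le C\min(s,\sqrt s).
\]
Hence
\[
\{G_l^{ab}\}_l^2\le C\int s^{3/2}|\hat x_{l-1}|^2d\xi\le C\big([x_{l-1}]_l^2+r_l^2\|\nabla x_{l-1}\|^2\big),
\]
and the sum over $l\ge2$ is at most $C\|x\|^2$. Apply Lemma \ref{lem:para} with $f_l=q_l$, using $|q_l|\le|p_l|$ and Propositions \ref{prop:lp} and \ref{prop:max}. It gives $\|\sum_{l\ge2}(q_l,G_l^{ab})\|_{L^1}\le C\|p\|\|x\|$. Since $|\partial_aV_b|\le\eps$, this proves \eqref{eq:inf}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
All $O(\cdot)$ terms are uniform in $u$, with constants depending only on $n$. Let $r$ be the first radius of the block and $\omega=\omega_i=c/r$. Layer $t$ of the block has radius $\varrho_t=2^{\lceil t/n\rceil-1}r$.

In Steps 1--3 we omit the other oscillators, so the input is $m\otimes U\gamma(\nu\omega u_1)$ with $m=m(\alpha)$. After layer $t$ the signal is a pair $(f_1^t,f_2^t)$ of $\R^3$-valued functions of $u_1$, indexed by the memory coordinate. They have period $2\pi/(\nu\omega)\le8r/c$. A bar denotes the mean over a period.

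\emph{Step 1: measuring.} Write $\gamma=\gamma(\nu\omega u_1)$. The filter $\phi$ is even, $\int\chi=0$ and $\int v_1\chi=1$. So Taylor's formula gives $P\gamma=\gamma+O(c^2)$ and $Q\gamma=\nu cJ\gamma+O(c^2)$. Hence
\[
f_a^1=\abs\big(m_a\gamma-\beta\nu c\,(J_2m)_aJ^2\gamma\big)+O(c^2),\qquad a=1,2 .
\]
We have $|\gamma|=1$, $\gamma^TJ^2\gamma=-\frac13$ and $m_a\ge\sin\frac\pi8$. Therefore
\begin{equation}\label{eq:len}
|f_a^1|=m_a+\tfrac13\beta\nu c\,(J_2m)_a+O(c^2)=\tilde m_a+O(c^2),\qquad\tilde m:=m(\alpha+\beta\nu c/3).
\end{equation}
Also $f_a^1=m_a\gamma(\vartheta_1)+O(c)$ for a function $\vartheta_1$ with values in $[0,\pi/2]$. The Lipschitz constant of $f_a^1$ is at most $(1+\beta\|\chi\|_1)\omega\le2\omega$.

\emph{Step 2: folding.} Layers $2,\dots,nk$ act on $f_1$ and $f_2$ separately and do not increase their Lipschitz constants. If $0\le\vartheta\le\pi2^{1-t}$, then
\[
\abs\big(e^{-\pi2^{-t}J}\gamma(\vartheta)\big)=\gamma(|\vartheta-\pi2^{-t}|),
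\]
and the new angle lies in $[0,\pi2^{-t}]$. The average in layer $t$ moves the signal by at most $2\omega\varrho_t$, and $\sum_{t\le nk}\omega\varrho_t\le nc2^k=n\delta$. It follows that
\begin{equation}\label{eq:near}
f_a^{nk}=m_a\gamma(0)+O(\delta).
\end{equation}

The energy is known more precisely. Rotations and $\abs$ preserve length. An average reduces the mean of $|f|^2$ by the mean of the local variance $P|f|^2-|Pf|^2$, which is at most $(2\omega\varrho_t)^2$. By \eqref{eq:len} and $c\le\delta$,
\begin{equation}\label{eq:en}
\overline{|f_a^{nk}|^2}=\tilde m_a^2+O(\delta^2).
\end{equation}
Let $h_a=\overline{\gamma(0)^Tf_a^{nk}}\ge0$. The function $f_a^{nk}-h_a\gamma(0)$ is $O(\delta)$ by \eqref{eq:near}, and it is orthogonal over a period to the constant $\gamma(0)$. By Pythagoras and \eqref{eq:en}, $h_a^2=\tilde m_a^2+O(\delta^2)$. For large $k$ we have $\tilde m_a\ge\frac14$, so $h_a=\tilde m_a+O(\delta^2)$.

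\emph{Step 3: averaging.} For $nk<t<t_*$ we have $f_a^t=g_a^te_1$, where $g_a^t$ is nonnegative, is $O(1)$ and has mean $h_a$. The function $g_a^t-h_a$ has a primitive of size $O(r/c)$. One integration by parts against $\phi$ shows that the average in layer $t_*$ equals $h_a$ up to
\[
O\big(r/(c\varrho_{t_*})\big)=O\big(2^{(n+1)k-(3n+1)k}\big)=O(\delta^2).
\]
That layer then rotates the memory by $-\beta c/3$. Put $\alpha'=\alpha-\beta c(1-\nu)/3$. For large $k$ the vector $m(\alpha')$ is nonnegative, so the output of layer $t_*$ is $m(\alpha')\otimes e_1+O(\delta^2)$.

\emph{Step 4: the other oscillators.} Up to the order of the factors, the true input is $m\otimes U\gamma(\nu\omega u_1)\otimes y(u_1)$, where $y$ is a nonnegative unit vector. With $\omega'=2^{-4nk}\omega$, the product rule gives $|y'|\le2\omega'$ and $|y''|\le4\omega'^2$.

Fix a point $u$. The output of layer $t_*$ at $u$ depends on the input within distance $n2^{(3n+1)k}r$ of $u$. On that set, $y$ differs from the fixed vector $y_0=y(u_1)$ by at most
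\[
2nc\,2^{-(n-1)k}=2n\delta^2 .
\]
In the supremum norm the first layer is $2$-Lipschitz and the others are $1$-Lipschitz. So replacing $y$ by $y_0$ changes the output at $u$ by $O(\delta^2)$. Since $y_0\ge0$, we have $\abs(f\otimes y_0)=\abs(f)\otimes y_0$, and Steps 1--3 apply with $y_0$ as a passive factor. The output of layer $t_*$ is therefore $m(\alpha')\otimes e_1\otimes y(u_1)+O(\delta^2)$.

The main term is nonnegative, and $\phi$ is even. So each remaining layer moves the main term by at most $2(\omega'\varrho_t)^2$. These errors sum to $O(c^2)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $C_n'$ be the constant in Lemma \ref{lem:block}, and set $N=\lfloor4^{nk}/(100C_n')\rfloor$. Take the largest $k$ with $4n^2kN\le L$, and let all layers after the last block be $P$. The width is $2\cdot3^N\le3^L$. By the maximality of $k$, we have $L\le C_nk4^{nk}$, while $k\le C_n\log L$. Define $\eps$ by $N\beta c\eps/3=\pi/8$. Then
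\[
\eps\le C_n2^{-(n-1)k}=C_n(4^{nk})^{-\frac{n-1}{2n}}\le C_n(\log L/L)^{\frac12-\frac1{2n}},
\]
and $\eps<\frac15$ for large $L$.

Let $X(t)=m(\pi/4)\otimes Y_0(t)$ and $\nu\in\{1,1-\eps\}$. All the signals $Y_i(\nu u_1)$ have the period $2\pi/(\nu\omega_N)\le r_L$. Apply Lemma \ref{lem:block} to each block in turn. The angles $\pi/4-i\beta c(1-\nu)/3$ stay in $[\pi/8,\pi/4]$. The layers are non-expansive in the mean-square norm, so the errors add up to at most $NC_n'\delta^2\le\frac1{100}$. Thus, in root mean square, the output for $X(\nu u_1)$ is within $\frac1{100}$ of the constant
\[
m(\pi/4)\otimes e_1^{\otimes N}\quad\text{if }\nu=1,\qquad m(\pi/8)\otimes e_1^{\otimes N}\quad\text{if }\nu=1-\eps .
\]
These constants are at distance $2\sin(\pi/16)>0.39$.

Let $R=400nr_L$ and $x(u)=X(u_1)\mathbf 1_{[-R,R]^2}(u)$, so that $\|x\|=2R$. Let $\tau(u)=(\eps\zeta(u_1),0)$, where $\zeta$ is smooth, $\zeta(t)=t$ on $[-R,R]$, $0\le\zeta'\le1$ and $|\zeta|\le2R$. Then $|\nabla\tau|_\infty=\eps$ and $2^{-j_L}|\tau|_\infty\le800n\eps$. On $[-R,R]^2$ we have $D_\tau x(u)=X((1-\eps)u_1)$.

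The receptive field has radius $\sum_lr_l\le2nr_L=0.005R$. So on the square $[-0.995R,0.995R]^2$, each of $\Phi[x]$, $D_\tau\Phi[x]$ and $\Phi[D_\tau x]$ agrees with its periodic counterpart. The periods are at most $r_L$. In root mean square over this square, the first two are therefore within $0.015$ of the first constant, and the third is within $0.015$ of the second. Hence
\[
E_\tau(x),\ I_\tau(x)\ge0.995\,(0.39-0.03)\|x\|>\tfrac13\|x\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nopool}]
Take a smooth radial $w\ne0$ with mean zero, supported in $|v|<\frac12$. Its symbol is real and radial, and it vanishes at $0$ and at infinity. After multiplying $w$ by a constant, $\max|\hat w|=\hat w(\omega,0)=1$ for some $\omega>0$. Use the filter $W(v)=w(v_1-\frac12,v_2)$ in every layer, with $j_l=0$. Then (A2*) holds with an absolute constant.

Choose the biases so that the response of layer $l$ to the zero input is $\|W\|_1^l$. For inputs bounded by $1$ the ReLU then never clips, so $\Phi=T^L$, where $T$ is the common linear map.

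Let $\eps=2\pi/(\omega L)$, $\nu=1-\eps$ and $\tau(u)=(\eps u_1,0)$. For $x=\cos\omega u_1$,
\[
D_\tau\Phi[x]=\cos(\nu\omega u_1+\omega L/2),\qquad\Phi[D_\tau x]=\hat w(\nu\omega,0)^L\cos(\nu\omega u_1+\nu\omega L/2).
\]
The phases differ by $\pi$, and $\hat w(\nu\omega,0)^L=(1-O(\eps^2))^L\to1$. So the amplitude of the difference tends to $2$ as $L\to\infty$. Restricting $x$ to a sufficiently large square gives $E_\tau(x)\ge\|x\|$.
\end{proof}

\end{document}
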